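\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{The Gap between MP and DPP Bounds the Value of Feedback for Mean-Field Control with Matched Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mean-field stochastic control, an inequality links the second-order adjoint process to a second derivative of the value function. We ask what follows when it is nearly an equality. We consider systems with smooth coefficients in which an unconstrained control and an additive, possibly degenerate, noise act through the same constant matrix, and the running cost is strongly convex in the control. Let $\D$ be the gap in the inequality, traced against the noise and integrated along an optimal pair. We prove that if the optimal controller is fed a simulated noise, independent of the true one, the cost rises by at most $C\D$. The constant depends only on the horizon, the strong convexity and bounds on first and second derivatives. It does not depend on the dimension or the noise intensity $\eps$, and no convexity in the state or its law is needed. The same accuracy is reached by a lottery over deterministic controls whose entropy, given the initial state, is at most $C\D/\eps^2$. Examples show that both bounds have the optimal order, that randomization is needed, and that no dimension-free bound holds for unmatched noise.
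\end{abstract}
\noindent\textbf{MSC:} 49K45, 49L20, 49N80, 93E20, 94A17.
\vspace{5pt}\\
\textbf{Keywords:} Mean-field optimal control, Second-order adjoint process, Value of feedback, Mutual information, Enlargement of filtrations.

\section{Introduction}
The maximum principle (MP) describes an optimal control by adjoint processes, and the dynamic programming principle (DPP) describes it by derivatives of the value function. In the smooth case the two descriptions agree at first order, but they differ at second order. Zhou \cite{Zhou} showed that the second-order adjoint process of Peng \cite{Peng} bounds the Hessian of the value function from one side, and the bound can be strict, see also Chapter 5 of Yong and Zhou \cite{YZ}.

For mean-field systems, the general MP is due to Buckdahn, Li and Ma \cite{BLM}, and Spille and Stannat \cite{SS} have treated common noise. Recently, Cui, Nie and Wang \cite{CNW} connected the adjoint processes $(p,q)$ and $(P,Q)$ with a sufficiently smooth value function $v$ on the space of probability measures. Along an optimal state $X^*$, with $v_{x\mu}(t)=\partial_x\partial_\mu v(t,\PP_{X_t^*};X_t^*)$, they obtained
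\begin{equation}\label{cnw}
p_t=-\partial_\mu v(t,\PP_{X_t^*};X_t^*),\qquad q_t=-v_{x\mu}(t)\sigma,\qquad P_t\le -v_{x\mu}(t),
\end{equation}
the last relation in dimension one. They also solved two examples with the same value function. In the first, the inequality is strict and the optimal control is the feedback $\tanh X_t^*$. In the second, equality holds and the optimal control is constant.

This contrast suggests a question. \emph{If the inequality in \eqref{cnw} is nearly an equality, can the controller stop observing the system at little cost?} We measure the gap by
\begin{equation}\label{gap}
\D:=\E\int_0^T\tr\big[\sigma^\top(q_t-P_t\sigma)\big]dt.
\end{equation}
Whenever \eqref{cnw} holds, the integrand is $\tr[\sigma^\top(-v_{x\mu}(t)-P_t)\sigma]$, but \eqref{gap} makes sense without any smoothness of $v$. We call a control \emph{blind} if it is chosen at time $0$ from the initial state and a private randomization. The \emph{value of feedback} is the amount by which the infimum of the cost rises when only blind controls are allowed. We answer the question for the systems
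\begin{equation}\label{state}
dX_t=\big[b(t,X_t,\PP_{X_t})+\Sigma\bu_t\big]dt+\sigma\,dB_t,\qquad X_0=\xi,\qquad \sigma=\eps\Sigma,
\end{equation}
where $\Sigma$ is a constant matrix of any rank and $\eps>0$. The noise is \emph{matched}, in that it enters through the same matrix as the control. Throughout, the control is unconstrained, the coefficients are smooth, and the running cost is strongly convex in the control (Assumption \ref{ass}).

Comparisons of feedback and deterministic controls go back to the small-noise expansions of Fleming \cite{Fl}. The closest nonasymptotic bounds that we know of use convexity. Lacker, Mukherjee and Yeung \cite{LMY} treated the Cole--Hopf case, that is, $b=0$, running cost $|u|^2/2$ and no dependence on the law, with a convex terminal cost. Jackson and Lacker \cite{JL} bounded the loss from distributed controls for convex costs, and for nonconvex costs under smallness conditions. In their Section 1.4 they raise the analogous problem for deterministic controls and point to non-quadratic control costs as an obstacle.

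In the Cole--Hopf case, $\D$ is also twice a logarithmic Sobolev deficit (Remark \ref{lsi}). Eldan, Lehec and Shenfeld \cite{ELS} bounded the distance to Gaussian mixtures in terms of this deficit and the dimension. The idea that near-equality should be explained by a mixture of low entropy is theirs, see also Eldan \cite{El}. Our concern is the cost, in problems where no Cole--Hopf formula is available. The results, and the obstacles to them, are the following.
\begin{itemize}
\item Firstly, the value of feedback is at most $C\D$, and an explicit blind control achieves this bound: run the optimal controller on a simulated noise (Theorem \ref{main}). The constant is independent of the dimension and of $\eps$. We assume no convexity in the state or its law, no short horizon and no smoothness of $v$. The difficulty is that the optimal control can stay far in $L^2$ from every blind control while $\D\to0$, so no Poincar\'e inequality can give the result. We show instead that $\D$ bounds the information which a noisy record of the control carries about $B$.
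\item Secondly, the bound is linear in $\D$. Closeness of laws and Lipschitz continuity of the costs would give only $\sqrt{\D}$. We compare costs in an enlarged filtration, where the duality of the MP acquires an extra term containing $q$. There is no bound on $q/\eps$ uniform in $\eps$, and we control this term by a second use of $\D$ (Lemma \ref{cost}).
\item Thirdly, $C\D/\eps^2$ bounds the entropy of the randomization that is needed (Theorem \ref{coins}). Without dependence on the law no randomization is needed. For smooth convex data this gives a bound of the kind proposed in \cite{JL}, with non-quadratic control costs (Corollary \ref{det}).
\item Finally, Example \ref{ex1} shows that both orders are optimal and that a mean-field controller does need to randomize. Example \ref{ex2} shows that the dimension-free bound fails for unmatched noise, even with a constant diffusion matrix.
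\end{itemize}

Section 2 collects three known tools and formulates the problem. Section 3 contains the estimates along an optimal pair. The main theorems and the examples are in Section 4.

\section{Preliminaries and Problem Statement}
\subsection{Preliminaries}
Let $B$ be an $m$-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\PP)$, let $\mathcal G$ be a $\sigma$-field independent of $B$, and put $\mathcal F_t=\mathcal G\vee\mathcal F_t^B$. We fix $\xi\in L^2(\mathcal G;\R^d)$ and suppose that $\mathcal G$ carries a uniform random variable independent of $\xi$. We extend the probability space when needed.

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $\mathbb L:=L^2([0,T];\R^m)$. The distance $W_2$ between laws on $C([0,T];\R^d)\times\mathbb L$ is built on the squared norm $\sup_t|x_t|^2+\|a\|^2$. The L-derivative is denoted by $\partial_\mu\phi(\mu;y)$, see \cite{CD}. By second-order derivatives in $(x,\mu)$ we mean $\partial_x^2$, $\partial_x\partial_\mu$, $\partial_\mu\partial_x$, $\partial_y\partial_\mu$ and $\partial_\mu^2$. When they are continuous, $\partial_y\partial_\mu\phi$ is a symmetric matrix (Corollary 5.89 of \cite{CD}). The letters $I$ and $H$ denote mutual information and Shannon entropy, with natural logarithms.

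\begin{lemma}[Gross \cite{Gr}, see also \cite{CHL}]\label{gross}
On Wiener space, with Malliavin derivative $D$, every $F\in\mathbb D^{1,2}$ satisfies
\[
\E[F^2\ln F^2]-\E[F^2]\ln\E[F^2]\le2\,\E\int_0^T|D_tF|^2dt.
\]
\end{lemma}

\begin{lemma}[Duncan \cite{Du}, and Chapter 7 of \cite{LS}]\label{duncan}
Let $\theta$ be a bounded measurable process independent of a Brownian motion $Z$. Put $Y_t=\int_0^t\theta_rdr+Z_t$ and $\hat\theta_t=\E[\theta_t\mid Y_r,\,r\le t]$. Then the law of $Y$ has relative entropy $\frac12\E\|\hat\theta\|^2$ with respect to Wiener measure, and $I(\theta;Y)=\frac12\E\|\theta-\hat\theta\|^2$.
\end{lemma}

\begin{lemma}[F\"ollmer \cite{Fo}, see also \cite{ADI}]\label{follmer}
Let $\eta$ take values in a Polish space, with $I(B;\eta)<\infty$, and put $\mathcal H_t=\sigma(\eta)\vee\mathcal F_t^B$. There is an $(\mathcal H_t)$-progressive process $\beta$ such that $\widehat B=B-\int_0^\cdot\beta_tdt$ is an $(\mathcal H_t)$-Brownian motion and $\E\|\beta\|^2=2I(B;\eta)$. In particular, $\widehat B$ is independent of $\eta$.
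\end{lemma}

\subsection{Problem Statement}
Let $\mathcal U$ be the set of $(\mathcal F_t)$-progressive $\R^m$-valued processes with $\E\|\bu\|^2<\infty$. For $\bu\in\mathcal U$, let $X^{\bu}$ solve \eqref{state}, where $\Sigma\in\R^{d\times m}$, and define
\[
J(\bu)=\E\Big[\int_0^Tf(t,X_t^{\bu},\PP_{X_t^{\bu}},\bu_t)dt+h(X_T^{\bu},\PP_{X_T^{\bu}})\Big].
\]

\begin{assumption}\label{ass}
The functions $b,f,h$ and their derivatives up to second order in $(x,\mu,u)$ are jointly continuous, and the following hold for some $K\ge1$.
\begin{enumerate}[(i)]
\item The matrix $\Sigma$, the derivatives $\partial_x\phi$ and $\partial_\mu\phi$ for $\phi=b,f,h$, and all second-order derivatives of $b$ and $f$ have operator norm at most $K$.
\item We have $\partial_u^2f\ge K^{-1}\mathrm{Id}$, and $X\mapsto\E[h(X,\PP_X)]-K\E|X|^2$ is concave on $L^2$.
\item The functions $b,f,h,\partial_\mu b,\partial_\mu f,\partial_\mu h$ have jointly continuous derivatives of every order $k\ge1$ in $(x,u,y)$. All are bounded except $\partial_uf$, which is bounded on $\{u=0\}$.
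\end{enumerate}
\end{assumption}
The condition on $h$ in (ii) is only an upper bound on its second derivatives. Condition (iii) is qualitative. \emph{From now on $C$ denotes a constant that depends only on $K$ and $T$.}

The set $\mathcal U_0\subset\mathcal U$ of blind controls consists of the square-integrable $\mathcal G$-measurable random elements of $\mathbb L$. For $\ba\in\mathcal U_0$, the law of $(\xi,\ba)$ determines the law of $(X^{\ba},\ba)$, and hence $J(\ba)$. Every square-integrable law on $\R^d\times\mathbb L$ with first marginal $\PP_\xi$ arises from some $\ba\in\mathcal U_0$.

\medskip
\noindent\textbf{Problem (F).} Let $V=\inf_{\mathcal U}J$ and $V_0=\inf_{\mathcal U_0}J$. Given an optimal pair $(X^*,\bu^*)$ for $V$, estimate $V_0-V$ by its gap $\D$.
\medskip

We shall estimate the following sum of two nonnegative terms:
\[
\mathcal E(\ba):=\big[J(\ba)-V\big]+W_2^2\big(\PP_{(X^{\ba},\ba)},\PP_{(X^*,\bu^*)}\big),\qquad\ba\in\mathcal U_0.
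\]

\section{Estimates along an Optimal Pair}
In this section Assumption \ref{ass} holds and $(X^*,\bu^*)$ is an optimal pair. We put $\mu_t=\PP_{X_t^*}$ and write $b_x(t)$, $f_{uu}(t)$, and so on, for derivatives evaluated along this pair.

\subsection{The Adjoint Processes and the Gap}
For constant $\sigma$, the adjoint equations in Section 3.1 of \cite{CNW} are
\begin{equation}\label{adj1}
dp_t=-\big\{b_x(t)^\top p_t-f_x(t)-g(t,X_t^*)\big\}dt+q_tdB_t,\qquad p_T=-h_x(T)-g_h(X_T^*),
\end{equation}
\begin{equation}\label{adj2}
\left\{\begin{aligned}
dP_t&=-\Big\{b_x(t)^\top P_t+P_tb_x(t)+\sum_ip_t^ib^i_{xx}(t)-f_{xx}(t)-\partial_xg(t,X_t^*)\Big\}dt+\sum_jQ_t^jdB_t^j,\\
P_T&=-h_{xx}(T)-\partial_xg_h(X_T^*),
\end{aligned}\right.
\end{equation}
where the mean-field terms have been collected in
\[
g(t,x)=\E\big[\partial_\mu f(t,X_t^*,\mu_t,\bu_t^*;x)-\partial_\mu b(t,X_t^*,\mu_t;x)^\top p_t\big],\qquad
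g_h(x)=\E\big[\partial_\mu h(X_T^*,\mu_T;x)\big].
\]
The G\^ateaux derivative of $J$ vanishes at $\bu^*$. This is the MP (Section 6.3 of \cite{CD}):
\begin{equation}\label{mp}
\Sigma^\top p_t=f_u(t),\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
By strong convexity, $\bu^*$ therefore has a continuous version, which we use.

Since $g(t,\cdot)$ and $g_h$ have symmetric Jacobians, they are the gradients of functions $\ell(t,\cdot)$ and $\ell_h$ vanishing at $0$. Define
\[
\bar b(t,x)=b(t,x,\mu_t),\quad \bar f(t,x,u)=f(t,x,\mu_t,u)+\ell(t,x),\quad \bar h(x)=h(x,\mu_T)+\ell_h(x).
\]
Let $\Phi_{t,r}$, $r\ge t$, solve $\partial_r\Phi_{t,r}=b_x(r)\Phi_{t,r}$ with $\Phi_{t,t}=\mathrm{Id}$. Its operator norm is at most $e^{KT}$, and
\[
p_t=-\E\Big[\Phi_{t,T}^\top\bar h_x(X_T^*)+\int_t^T\Phi_{t,r}^\top\bar f_x(r)dr\,\Big|\,\mathcal F_t\Big].
\]
As $|\bar h_x|\le2K$ and $|\bar f_x(r,\cdot,\cdot)|\le2K+K\E|p_r|$, Gronwall's inequality gives
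\begin{equation}\label{bound}
|p_t|+|\bar f_x|+|\bar h_x|\le C.
\end{equation}

Consider the Hamilton--Jacobi--Bellman equation with these frozen coefficients:
\begin{equation}\label{hjb}
\partial_t\psi+\tfrac12\tr(\sigma\sigma^\top\psi_{xx})+\max_u\big\{(\bar b+\Sigma u)\cdot\psi_x-\bar f(t,x,u)\big\}=0,\qquad\psi(T,\cdot)=-\bar h.
\end{equation}
Its maximizer $\alpha(t,x)$ is determined by $\bar f_u(t,x,\alpha)=\Sigma^\top\psi_x$, so that
\begin{equation}\label{ax}
\bar f_{uu}\alpha_x=\Sigma^\top\psi_{xx}-\bar f_{ux}.
\end{equation}
The next lemma is preparatory. It combines the linearization in Section 6.2 of \cite{CD} with the decoupling method of \cite{MPY}, and keeps the term that is discarded in the comparison argument of \cite{CNW}.

\begin{lemma}\label{field}
Equation \eqref{hjb} has a classical solution whose $x$-derivatives of every order $k\ge1$ are bounded and continuous. It satisfies
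\begin{equation}\label{dec}
p_t=\psi_x(t,X_t^*),\quad q_t=\psi_{xx}(t,X_t^*)\sigma,\quad \bu_t^*=\alpha(t,X_t^*),\quad P_t\le\psi_{xx}(t,X_t^*).
\end{equation}
Moreover, with $A_{t,r}:=\alpha_x(r,X_r^*)\Phi_{t,r}\sigma$,
\begin{equation}\label{formula}
\D=\E\int_0^T\!\!\int_t^T\tr\big[A_{t,r}^\top f_{uu}(r)A_{t,r}\big]dr\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathcal L=\partial_t+\frac12\tr(\sigma\sigma^\top\partial_x^2)+(\bar b+\Sigma\alpha)\cdot\partial_x$. Differentiating \eqref{hjb} and using \eqref{ax}, we find that a smooth solution satisfies
\begin{align}
\mathcal L\psi_x&=-\bar b_x^\top\psi_x+\bar f_x,\label{d1}\\
\mathcal L\psi_{xx}&=-\bar b_x^\top\psi_{xx}-\psi_{xx}\bar b_x-\sum_i\psi_{x^i}\bar b^i_{xx}+\bar f_{xx}-\alpha_x^\top\bar f_{uu}\alpha_x,\label{d2}
\end{align}
where the derivatives of $\bar f$ are taken at $u=\alpha$.

To construct $\psi$, choose $\chi\in C_c^\infty(\R^d;\R^d)$ equal to the identity near $0$. Replace $x$ by $n\chi(x/n)$ in $\bar b,\bar f,\bar h$, and replace $\sigma\sigma^\top$ by $\sigma\sigma^\top+n^{-1}\mathrm{Id}$. This gives a semilinear heat equation. By Duhamel's formula it has a solution near $T$ with bounded $x$-derivatives of all orders, which continues as long as its gradient stays bounded.

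We estimate this solution along the diffusion with its generator $\mathcal L$, started at any $(t,x)$. The constants $c$ in this paragraph may depend on all the data, but not on $(n,t,x)$. By \eqref{d1}, $\psi_x$ solves along this diffusion a linear backward equation with bounded data. Hence $|\psi_x|\le c$ and $\E\int_t^T|\psi_{xx}\sigma|^2dr\le c$. Since $\sigma=\eps\Sigma$, \eqref{ax} gives $\E\int_t^T|\alpha_x|^2dr\le c$, and then \eqref{d2} gives $|\psi_{xx}|\le c$. For $k\ge3$, $\mathcal L\partial_x^k\psi$ is affine in $\partial_x^k\psi$, with coefficients bounded in terms of lower derivatives. By induction, each derivative is bounded uniformly in $n$. The solutions thus exist on $[0,T]$. By their equations, they and their $x$-derivatives are locally equi-Lipschitz in $t$. The Arzel\`a--Ascoli theorem yields a solution of \eqref{hjb} that satisfies \eqref{d1} and \eqref{d2}.

Now put $\pi_t=\psi_x(t,X_t^*)$. By \eqref{mp} and strong convexity, $|\bu_t^*-\alpha(t,X_t^*)|\le K^2|p_t-\pi_t|$. It\^o's formula, \eqref{adj1} and \eqref{d1} then show that the drift of $p-\pi$ is bounded by a constant times $|p-\pi|$. Since $p_T=\pi_T$, Gronwall's inequality gives $p=\pi$, and the three identities in \eqref{dec} follow. Finally, comparing \eqref{d2} with \eqref{adj2}, we obtain
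\[
\psi_{xx}(t,X_t^*)-P_t=\E\Big[\int_t^T\Phi_{t,r}^\top\alpha_x(r,X_r^*)^\top f_{uu}(r)\alpha_x(r,X_r^*)\Phi_{t,r}\,dr\,\Big|\,\mathcal F_t\Big].
\]
This proves the inequality in \eqref{dec} and formula \eqref{formula}.
\end{proof}

The feedback $\alpha$ is bounded and Lipschitz in $x$. Hence $X^*,\bu^*,p,q$ are adapted to $\sigma(\xi)\vee\mathcal F_t^B$, and
\begin{equation}\label{map}
\bu^*=F(\xi,B)
\end{equation}
for a measurable map $F$ into $\mathbb L$. The Lipschitz constant of $\alpha$ can blow up as $\eps\to0$, and it will not enter our estimates.

\subsection{An Information Inequality}
Let $Z$ be an $m$-dimensional Brownian motion independent of $\mathcal F_T$. We introduce a noisy record of the optimal control and its filter:
\[
Y_t=\frac1\eps\int_0^t\bu_r^*dr+Z_t,\qquad \hat\bu_t=\E[\bu_t^*\mid\xi,\,Y_r,\,r\le t].
\]
The proof below applies the logarithmic Sobolev inequality to a posterior law. In finite dimensions, this is the route to Efroimovich's inequality taken by Aras, Lee, Pananjady and Courtade \cite{ALPC}.

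\begin{lemma}\label{info}
We have $2\eps^2I(B;Y\mid\xi)=\E\|\bu^*-\hat\bu\|^2\le2K\D$.
\end{lemma}

\begin{proof}
We argue conditionally on $\xi=x$. The equality follows from \eqref{map} and Lemma \ref{duncan}.

For the inequality, let $(W,Y)$ be a $2m$-dimensional Brownian motion under a measure $\mathbb Q$. Solve $dX_t=\bar b(t,X_t)dt+\sigma dW_t$ with $X_0=x$, and set
\[
\theta_t=\frac1\eps\alpha(t,X_t),\qquad\rho=\exp\Big(\int_0^T\theta_t\cdot(dW_t+dY_t)-\|\theta\|^2\Big).
\]
Under $\rho\,\mathbb Q$, the processes $B=W-\int\theta\,dt$ and $Z=Y-\int\theta\,dt$ are independent Brownian motions, and $X$ solves the optimal closed-loop equation. So $\rho\,\mathbb Q$ realizes the conditional law of $(X^*,B,Y)$, and we write $\E$ for its expectation.

Let $D$ be the Malliavin derivative in $W$. The equation defining $X$ does not contain $\alpha$, so $D_tX_r=\Phi_{t,r}\sigma$ and $D_t\theta_r=\eps^{-1}A_{t,r}$ for $t\le r$. Both $\theta$ and $D\theta$ are bounded. Thus $\sqrt\rho\in\mathbb D^{1,2}$, and
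\[
D_t\ln\rho=\theta_t+\frac1\eps\int_t^TA_{t,r}^\top(dW_r+dY_r-2\theta_rdr)
=\theta_t+\frac1\eps\int_t^TA_{t,r}^\top(dB_r+dZ_r).
\]
Apply Lemma \ref{gross} to $\sqrt\rho$ in the variable $W$, with $Y$ fixed, and integrate in $Y$. With $\bar\rho=\E_{\mathbb Q}[\rho\mid Y]$, It\^o's isometry gives
\[
\E\ln\rho-\E\ln\bar\rho\le\frac12\E\int_0^T|D_t\ln\rho|^2dt
=\frac12\E\|\theta\|^2+\frac1{\eps^2}\E\int_0^T\!\!\int_t^T|A_{t,r}|^2dr\,dt.
\]
Here $\E\ln\rho=\E\|\theta\|^2$, and $\E\ln\bar\rho=\frac12\E\|\hat\theta\|^2$ by Lemma \ref{duncan}. Since $\E\|\theta\|^2-\E\|\hat\theta\|^2=\E\|\theta-\hat\theta\|^2$, we get
\[
\E\|\bu^*-\hat\bu\|^2\le2\,\E\int_0^T\!\!\int_t^T|A_{t,r}|^2dr\,dt.
\]
It remains to integrate in $x$ and use \eqref{formula} with $f_{uu}\ge K^{-1}\mathrm{Id}$.
\end{proof}

\subsection{Comparison of Costs}
Let $\ba$ be a square-integrable random element of $\mathbb L$, which may depend on the whole path of $B$. Put
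\[
\mathcal R(\ba):=\E\|\ba-\bu^*\|^2+\eps^2I(B;\ba\mid\xi).
\]

\begin{lemma}\label{cost}
If $\ba'\in\mathcal U_0$ and $(\xi,\ba')$ has the law of $(\xi,\ba)$, then $\mathcal E(\ba')\le C(\mathcal R(\ba)+\D)$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal R:=\mathcal R(\ba)$ is finite.

\emph{Step 1. A coupling.} Apply Lemma \ref{follmer} to $\eta=(\xi,\ba)$, noting that $I(B;\eta)=I(B;\ba\mid\xi)$. Let $\widehat X$ solve \eqref{state} with control $\ba$ and noise $\widehat B$. Since $\widehat B$ is independent of $(\xi,\ba)$, the pair $(\widehat X,\ba)$ has the law of $(X^{\ba'},\ba')$. Put
\[
\zeta=\widehat X-X^*,\qquad e=\ba-\bu^*-\eps\beta.
\]
Then $\E\|\eps\beta\|^2\le2\mathcal R$ and $\E\|e\|^2\le4\mathcal R$. The process $\zeta$ is absolutely continuous, with $\zeta_0=0$ and
\[
\dot\zeta_t=b(t,\widehat X_t,\PP_{\widehat X_t})-b(t,X_t^*,\mu_t)+\Sigma e_t.
\]
Gronwall's inequality gives $\E\sup_t|\zeta_t|^2\le C\mathcal R$. This bounds the Wasserstein term in $\mathcal E(\ba')$.

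\emph{Step 2. Duality.} By Taylor's formula along $X_t^*+\lambda\zeta_t$, $0\le\lambda\le1$,
\[
\dot\zeta_t=b_x(t)\zeta_t+\Sigma e_t+\gamma_t+\varrho_t,\qquad
\gamma_t:=\widetilde\E\big[\partial_\mu b(t,X_t^*,\mu_t;\widetilde X_t^*)\widetilde\zeta_t\big],
\]
where tildes denote an independent copy and $|\varrho_t|\le C(|\zeta_t|^2+\E|\zeta_t|^2)$. Accordingly $\zeta=\zeta^1+\zeta^2+\zeta^3$, with
\[
\zeta_r^1=\int_0^r\Phi_{t,r}\Sigma e_tdt,\qquad\zeta_r^2=\int_0^r\Phi_{t,r}\gamma_tdt,\qquad\zeta_r^3=\int_0^r\Phi_{t,r}\varrho_tdt.
\]
We have $\E\sup_r|\zeta_r^1|^2+\E\sup_r|\zeta_r^3|\le C\mathcal R$. The process $\zeta^2$ is bounded and adapted to $\sigma(\xi)\vee\mathcal F_t^B$, because $\gamma_t$ is a deterministic function of $X_t^*$.

Expand $f$ in the same way, and use Assumption \ref{ass}(ii) for $h$. By Fubini's theorem and the definitions of $g$ and $g_h$,
\begin{equation}\label{taylor}
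J(\ba')-V\le\E\Big[\bar h_x(X_T^*)\cdot\zeta_T+\int_0^T\big\{\bar f_x(t)\cdot\zeta_t+p_t\cdot\gamma_t+f_u(t)\cdot(\ba_t-\bu_t^*)\big\}dt\Big]+C\mathcal R.
\end{equation}
By \eqref{bound}, we may replace $\zeta$ by $\zeta':=\zeta^1+\zeta^2$ in the terms with $\bar h_x$ and $\bar f_x$, at a further cost $C\mathcal R$. Apply It\^o's formula to $p\cdot\zeta'$ in the filtration $(\mathcal H_t)$, where $dB=d\widehat B+\beta\,dt$. Using \eqref{adj1} and \eqref{mp}, we obtain
\[
-\E\big[\bar h_x(X_T^*)\cdot\zeta'_T\big]=\E\int_0^T\big\{\bar f_x(t)\cdot\zeta_t'+p_t\cdot\gamma_t+f_u(t)\cdot e_t+\zeta_t'\cdot q_t\beta_t\big\}dt.
\]
Substitution in \eqref{taylor} gives
\[
J(\ba')-V\le\E\int_0^T\big(\eps f_u(r)-q_r^\top\zeta_r^2-q_r^\top\zeta_r^1\big)\cdot\beta_r\,dr+C\mathcal R.
\]
If $\kappa$ is bounded, continuous and adapted to $\sigma(\xi)\vee\mathcal F_t^B$, then $\int\kappa\cdot dB$ is the same in both filtrations. Both this integral and $\int\kappa\cdot d\widehat B$ have mean zero, so $\E\int_0^T\kappa\cdot\beta\,dr=0$. Taking $\kappa=\eps f_u-q^\top\zeta^2$, we arrive at
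\begin{equation}\label{left}
J(\ba')-V\le-\E\int_0^T\beta_r\cdot q_r^\top\zeta_r^1\,dr+C\mathcal R.
\end{equation}

\emph{Step 3. The remaining term.} The matrix $\psi_{xx}$ is symmetric, so \eqref{dec} and \eqref{ax} give $q^\top=\eps\Sigma^\top\psi_{xx}=\eps(f_{uu}\alpha_x+f_{ux})$. Therefore
\[
q_r^\top\zeta_r^1=\eps f_{ux}(r)\zeta_r^1+\int_0^rf_{uu}(r)A_{t,r}e_t\,dt.
\]
By the Cauchy--Schwarz inequality, the first summand contributes at most $C\mathcal R$ to \eqref{left}. For the second, define
\[
M_t=\int_t^TA_{t,r}^\top f_{uu}(r)\,dB_r.
\]
It\^o's isometry in the original filtration, the inequality $f_{uu}^2\le Kf_{uu}$ and \eqref{formula} give $\E\|M\|^2\le K\D$. In the enlarged filtration, $e_t$ is $\mathcal H_t$-measurable, so it is orthogonal to the part of $M_t$ driven by $\widehat B$. By Fubini's theorem,
\[
\E\int_0^T\!\!\int_0^r\beta_r\cdot f_{uu}(r)A_{t,r}e_t\,dt\,dr
=\E\int_0^Te_t\cdot\int_t^TA_{t,r}^\top f_{uu}(r)\beta_r\,dr\,dt
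=\E\int_0^Te_t\cdot M_t\,dt.
\]
The absolute value of this expression is at most $2\sqrt{K\mathcal R\D}$, which completes the proof.
\end{proof}

\begin{remark}\label{affine}
The size of the first derivatives of $f$ and $h$ entered the constant only when $\zeta^3$ was discarded. If the second-order derivatives of $b$ vanish, then $\zeta^3=0$. In that case $\partial_xf,\partial_\mu f,\partial_xh,\partial_\mu h$ need only be bounded, and their bounds do not affect $C$, here or in Section 4.
\end{remark}

\section{The Gap and the Value of Feedback}
Let $\check B$ be a $\mathcal G$-measurable Brownian motion independent of $\xi$. With $F$ as in \eqref{map}, the blind control
\[
\check\bu:=F(\xi,\check B)
\]
is the output of the optimal controller when it is fed the simulated noise $\check B$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $(X^*,\bu^*)$ be an optimal pair for the system \eqref{state}, with gap $\D$.
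\begin{enumerate}[(i)]
\item There is a constant $C$, depending only on $K$ and $T$, such that
\[
0\le V_0-V\le J(\check\bu)-V\le C\D,\qquad W_2^2\big(\PP_{(X^{\check\bu},\check\bu)},\PP_{(X^*,\bu^*)}\big)\le C\D.
\]
\item We have $\D=0$ if and only if $\bu^*$ is blind. In that case $\bu^*$ is a function of $\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sample $\ba$ from the conditional law of $\bu^*$ given $(\xi,Y)$, using new independent randomness. Then $(\xi,\ba)$ has the law of $(\xi,\bu^*)$, which is also the law of $(\xi,\check\bu)$. The data processing inequality gives $I(B;\ba\mid\xi)\le I(B;Y\mid\xi)$. Given $(\xi,Y)$, the variables $\ba$ and $\bu^*$ are independent and identically distributed, so
\[
\E\|\ba-\bu^*\|^2=2\,\E\big\|\bu^*-\E[\bu^*\mid\xi,Y]\big\|^2\le2\,\E\|\bu^*-\hat\bu\|^2.
\]
Lemma \ref{info} now gives $\mathcal R(\ba)\le5K\D$, and Lemma \ref{cost} gives $\mathcal E(\check\bu)\le C\D$.

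(ii) If $\D=0$, Lemma \ref{info} shows that $\bu^*=\hat\bu$ and that $B$ and $Y$ are independent given $\xi$. Being a function of $(\xi,B)$ and also of $(\xi,Y)$, the control $\bu^*$ is then a function of $\xi$. Conversely, if $F(\xi,B)$ is $\mathcal G$-measurable, it equals its conditional expectation given $\mathcal G$, which is a function of $\xi$. For $\PP_\xi$-a.e.\ $x$, the process $\theta$ in the proof of Lemma \ref{info} is then deterministic. Hence $A=\eps D\theta=0$, and $\D=0$ by \eqref{formula}.
\end{proof}

The control $\check\bu$ uses a whole simulated path. To reduce the amount of randomness, we need a quantization lemma. Its first step is the usual random-codebook argument, compare \cite{LE}, and the second removes the additive constant that this argument leaves. Fix a countable dense subset of $\mathbb L$. A \emph{codebook} is a finite family of points $y_i$ in this subset, with rational weights $w_i>0$ satisfying $\sum_iw_i\le1$.

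\begin{lemma}\label{quant}
Let $U,U'$ be random elements of $\mathbb L$, with $U$ bounded. Suppose that $\delta>0$ and $I(U;U')+\E\|U-U'\|^2\le\delta$. Then, for a universal constant $c_0$, some codebook satisfies
\[
\E\min_i\big\{\|U-y_i\|^2+\ln(1/w_i)\big\}\le c_0\delta.
\]
\end{lemma}

\begin{proof}
It suffices to find a countable family with arbitrary points and positive weights of total at most $1$. Truncation and a small perturbation then give a codebook, at a further cost $\delta$.

Let $\nu$ be the law of $U'$, and put $\Lambda(z)=-\ln\int e^{-\|z-y\|^2}\nu(dy)\ge0$. The Gibbs variational inequality, applied to the law of $U'$ given $U$, shows that $\E\Lambda(U)\le\delta$. The ball $\{y:\|z-y\|^2\le\Lambda(z)+1\}$ has $\nu$-measure at least $(1-e^{-1})e^{-\Lambda(z)}$.

Draw $y_1,y_2,\dots$ independently from $\nu$ and put $w_i=1/(2i^2)$. The first index in this ball has mean at most $2e^{\Lambda(z)}$. By Jensen's inequality, the minimum at $z$, averaged over the draw, is at most $3\Lambda(z)+4$. Fubini's theorem proves the lemma when $\delta\ge e^{-16}$.

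Suppose now that $L:=\ln(1/\delta)>16$. Since $s\wedge1\le2(1-e^{-s})$,
\[
\int\E\big[\|U-y\|^2\wedge1\big]\nu(dy)\le2\,\E\big[1-e^{-\Lambda(U)}\big]\le2\delta.
\]
Choose $y_0$ with $\E[\|U-y_0\|^2\wedge1]\le2\delta$. Then
\[
\nu\{y:\|y-y_0\|>2\}\le\PP(\|U-y_0\|>1)+\PP(\|U-U'\|>1)\le3\delta.
\]
Write $R=\|z-y_0\|$. If $R\ge4$, then $e^{-\Lambda(z)}\le e^{-R^2/4}+3\delta\le e^{-(R^2\wedge L)/8}$. Hence, for every $z$,
\[
R^2\wedge L\le8\Lambda(z)+16(R^2\wedge1),
\]
and so $\E[\|U-y_0\|^2\wedge L]\le40\delta$. Give $y_0$ the weight $1-\delta$, and multiply the previous weights by $\delta$. The averaged minimum at $z$ is now at most
\[
\min\{R^2+2\delta,\ L+3\Lambda(z)+4\}\le2\delta+3\Lambda(z)+2(R^2\wedge L).
\]
At $z=U$ this has expectation at most $85\delta$, and Fubini's theorem concludes the proof.
\end{proof}

\begin{theorem}\label{coins}
Under the hypotheses of Theorem \ref{main}, there is $\ba\in\mathcal U_0$ which, conditionally on $\xi$, takes finitely many values and satisfies
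\[
\mathcal E(\ba)\le C\D,\qquad H(\ba\mid\xi)\le C\D/\eps^2,
\]
with $C$ depending only on $K$ and $T$.
\end{theorem}

\begin{proof}
If $\D=0$, take $\ba=\bu^*$. Otherwise, put $U=\bu^*/\eps$, $U'=\hat\bu/\eps$ and
\[
\delta(x)=I(U;U'\mid\xi=x)+\E\big[\|U-U'\|^2\mid\xi=x\big]+\D/\eps^2.
\]
By data processing and Lemma \ref{info}, $\E\delta(\xi)\le4K\D/\eps^2$. Enumerate the countably many codebooks. For each $x$, choose the first one that satisfies the conclusion of Lemma \ref{quant} conditionally on $\xi=x$. This choice is measurable in $x$.

Let $N$ be the first minimizing index and put $\ba^\circ=\eps y_N(\xi)$. Since the weights sum to at most $1$,
\[
I(B;\ba^\circ\mid\xi)\le H(\ba^\circ\mid\xi)\le H(N\mid\xi)\le\E\ln\big(1/w_N(\xi)\big).
\]
Therefore $\mathcal R(\ba^\circ)\le\E\|\ba^\circ-\bu^*\|^2+\eps^2H(\ba^\circ\mid\xi)\le4c_0K\D$. Take $\ba\in\mathcal U_0$ such that $(\xi,\ba)$ has the law of $(\xi,\ba^\circ)$, and apply Lemma \ref{cost}.
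\end{proof}

\begin{corollary}\label{det}
Let Assumption \ref{ass} hold, let $b,f,h$ be independent of $\mu$, and let $\xi$ be deterministic. Then an optimal pair exists, and the infimum $V_{\rm det}$ of $J$ over deterministic controls satisfies $V_{\rm det}-V\le C\D$. If in addition $b=0$, $f$ is convex in $(x,u)$ and $h$ is convex, then
\[
V_{\rm det}-V\le C\eps^2\big(\sup|h_{xx}|^2+\sup|f_{xx}|^2+\sup|f_{ux}|^2\big),
\]
and $C$ does not depend on the bounds on $f_x$ and $h_x$.
\end{corollary}

\begin{proof}
Here \eqref{hjb} does not involve an optimal pair. The usual verification argument shows that the feedback $\alpha$ is optimal and that $-\psi$ is the value function. The cost of a blind control is an average of costs of deterministic controls, so $V_{\rm det}=V_0$ and Theorem \ref{main} applies.

In the convex case $-\psi$ is convex, so \eqref{dec} gives $P_t\le\psi_{xx}(t,X_t^*)\le0$. Thus, by \eqref{adj2},
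\[
|\psi_{xx}(t,X_t^*)|\le|P_t|\le\sup|h_{xx}|+T\sup|f_{xx}|.
\]
Insert this in \eqref{ax} and \eqref{formula}, and recall Remark \ref{affine}.
\end{proof}

\begin{remark}\label{lsi}
Take $b=0$, $\Sigma=\mathrm{Id}$, $\eps=T=1$, $\xi=0$, $f=|u|^2/2$ and $h=h(x)$. Then $d\bu_t^*=q_tdB_t$, and \eqref{formula} becomes $\D=\E\int_0^1|\bu_1^*-\bu_t^*|^2dt$. By Proposition 10 of \cite{ELS}, this is twice the Gaussian logarithmic Sobolev deficit of $\PP_{X_1^*}$.
\end{remark}

\begin{remark}
Strong convexity in $u$ cannot be weakened to strict convexity. Take $d=m=1$, $\Sigma=1$, $b=h=0$, $\xi=0$ and $f=k(u+\sin x)$, where $k(s)=(1+s^4)^{1/4}-1$. The feedback $-\sin X_t$ is optimal and $V=0$. Since $k'(0)=k''(0)=0$, all adjoint processes vanish and $\D=0$. However, periodicity and coercivity give $\inf_{a,z\in\R}\E k(a+\sin(z+\eps B_t))>0$ for each $t>0$. Hence $V_0>0$.
\end{remark}

Our first example uses the $\tanh$ feedback of Example 4.6 in \cite{CNW}, with different costs and small noise.

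\begin{example}\label{ex1}
Let $d=m=1$, $T=1$, $\xi=0$ and $dX_t=\bu_tdt+\eps dB_t$, and take
\[
f=\frac{u^2}2,\qquad h(x,\mu)=-\eps^2\ln\cosh\frac{x}{\eps^2}+\ln\cosh\int y\,\mu(dy).
\]
Assumption \ref{ass} holds with $K=1$ for every $\eps$. By It\^o's formula,
\[
J(\bu)=-\frac12+\frac12\E\int_0^1\Big(\bu_t-\tanh\frac{X_t}{\eps^2}\Big)^2dt+\ln\cosh\E X_1.
\]
The feedback $\bu_t^*=\tanh(X_t^*/\eps^2)$ gives a symmetric law. It is therefore optimal, and $V=-1/2$. With $S_t=\sech^2(X_t^*/\eps^2)$, the adjoint processes are
\[
p_t=\bu_t^*,\qquad q_t=S_t/\eps,\qquad P_t=\E[S_1\mid\mathcal F_t]/\eps^2.
\]
Girsanov's theorem gives $\E S_t=e^{-t/(2\eps^2)}\E\sech(B_t/\eps)$. Consequently, as $\eps\to0$,
\[
\frac{\D}{\eps^2}=\frac1{\eps^2}\Big(\int_0^1\E S_t\,dt-\E S_1\Big)\longrightarrow
\int_0^\infty e^{-s/2}\E\sech(B_s)\,ds=\int_{\R}e^{-|x|}\sech x\,dx=2\ln2.
\]

For a blind control $\ba$, put $a=\int_0^1\ba_tdt$. Then $J(\ba)-V\ge\E j(a)+\ln\cosh\E a$, with equality if $\ba$ is constant in time, where
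\[
j(z)=\frac{z^2+1}2-\eps^2\E\ln\cosh\frac{z+\eps B_1}{\eps^2}.
\]
The identity $\ln\cosh s=|s|-\ln2+\ln(1+e^{-2|s|})$ gives $j(z)\ge\frac12(|z|-1)^2-\eps$ for all $z$. It also gives $j(z)=\frac12(|z|-1)^2+\eps^2\ln2+o(\eps^2)$ uniformly in $|z|\ge1/2$. A constant control equal to $\pm1$ according to a fair coin is thus asymptotically best, and
\[
V_0-V\sim\eps^2\ln2\sim\D/2.
\]

Moreover, $J(\ba)-V\to0$ forces $\E(|a|-1)^2\to0$ and $\E a\to0$, hence $\PP(a>0)\to1/2$. The loss of deterministic controls therefore stays bounded away from zero. Every family of lotteries with vanishing loss has
\[
H(\ba)\ge\ln2-o(1)=\frac{\D}{2\eps^2}-o(1).
\]
So the bounds on cost and entropy in Theorems \ref{main} and \ref{coins} are optimal up to the constant.

Finally, $\E[\bu_t^*\mid\mathcal G]=0$ and $\E\|\bu^*\|^2\to1$. The $L^2$ distance from $\bu^*$ to $\mathcal U_0$ thus tends to $1$, although $\D\to0$.
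\end{example}

\begin{example}\label{ex2}
We now drop the condition $\sigma=\eps\Sigma$. Let $B,B'$ be independent $n$-dimensional Brownian motions, jointly independent of $\mathcal G$. Let $T=1$ and
\[
dX_t=\bu_tdt+n^{-1}dB_t,\qquad dX_t'=dB_t',\qquad X_0=X_0'=0.
\]
Choose a smooth $\varphi:\R\to[0,1]$ with $\varphi(0)=1$ and $\varphi=0$ on $[1/4,\infty)$. Choose a smooth $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between these values on $(0,1)$. With $e_1,\dots,e_n$ the standard basis and $\varphi_i(x)=\varphi(|x-e_i|^2)$, put
\[
f=\frac{|u|^2}2,\qquad h(x,x')=-\sum_{i=1}^n\varphi_i(x)\chi(x_i').
\]
The $\varphi_i$ have disjoint supports. Hence the bounds in Assumption \ref{ass} hold with $K$ independent of $n$. The noise is nondegenerate, so the Hamilton--Jacobi--Bellman equation has a smooth solution and an optimal pair exists. Let
\[
m_*=\min_x\Big\{\frac{|x|^2}2-\sum_i\varphi_i(x)\Big\}\le-\frac12.
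\]
This minimum is attained at the points $re_i$, for some $r\in[1/2,1]$, and neither $m_*$ nor $r$ depends on $n$.

Consider the control that is zero until $\tau=(\ln n)^{-1/2}$, selects the index $i$ maximizing $(B_\tau')_i$, and then equals $re_i/(1-\tau)$. The selected coordinate of $B_1'$ tends to $+\infty$ in probability, and $\E|B_1|/n\le n^{-1/2}$. Hence $V\le m_*+o(1)$ as $n\to\infty$.

For a blind control, $X_1$ is independent of $B_1'$, and $\E\chi((B_1')_i)\le1/2$. Since every $\varphi_i$ vanishes on $\{|x|\le1/2\}$, we get $V_0\ge\frac18-\frac12-o(1)$. Therefore
\[
\liminf_{n\to\infty}(V_0-V)\ge\tfrac18.
\]

On the other hand, every control satisfies
\[
J(\bu)\ge m_*+\E\sum_i\varphi_i(X_1)\big[1-\chi((B_1')_i)\big]-O(n^{-1/2}).
\]
Along optimal pairs, the expectation on the right thus tends to $0$. Here $p_t=-\E[\nabla h\mid\mathcal F_t]$ and $P_t=-\E[\nabla^2h\mid\mathcal F_t]$, with the derivatives taken at the terminal state. So \eqref{gap} gives
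\[
\D=\E\big[n^{-2}\Delta_xh-n^{-1}B_1\cdot\nabla_xh\big]+\E\sum_i\varphi_i(X_1^*)\,\omega((B_1')_i),\qquad\omega(s)=s\chi'(s)-\chi''(s).
\]
The first term is $O(n^{-1/2})$. The function $\omega$ is continuous and vanishes outside $(0,1)$. For every $\kappa>0$ there is then a constant $c_\kappa$ with $|\omega|\le\kappa+c_\kappa(1-\chi)$, so the second term also tends to $0$. Hence $\D\to0$, and no bound $V_0-V\le C\D$ holds with $C$ independent of the dimension.
\end{example}

\section{Conclusion}
For smooth mean-field systems with matched additive noise and a strongly convex control cost, the gap between the MP and the DPP vanishes exactly when the optimal control ignores the noise. In general it bounds both the cost of ignoring the noise and the entropy of the lottery that replaces it, with constants independent of the dimension and the noise intensity.

This setting is narrower than that of \cite{CNW}. We do not treat control constraints, or diffusion coefficients that depend on the state, its law or the control. Example \ref{ex2} shows that a dimension-free bound needs some structural condition. We do not know whether $V_0-V\le C\D$ holds for unmatched constant noise when $C$ may depend on the dimension.

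\end{document}
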